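\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sh}{\widehat{\sigma}^2}
\allowdisplaybreaks

\title{Iterated de-biasing of spot volatility under infinite variation jumps: a Euclidean algorithm and a barrier at three activity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jumps of infinite variation bias volatility estimators. The standard remedy is a ratio correction, which is repeated when the jumps have several activity indices, and which is known to work when these indices lie on a lattice. We ask how many repetitions are needed in general, and whether some finite number always suffices. We show that a step does not delete the largest index but reflects it about the second largest, so that the procedure runs a subtractive Euclidean algorithm on the gaps between the indices. For almost all indices, this gives the exact rate of the spot volatility estimator after any fixed number of steps, under dependent noise, and the exact number of steps required for the central limit theorem. With three or more indices this number can be infinite. For almost all $\beta_1>\beta_2>\beta_3$ it is finite if and only if $\beta_2+\beta_3-\beta_1<3/2$, which fails for half of the triples in $(3/2,2)$. The same barrier stops every non-degenerate analytic correction that is exact for a single index. We also give explicit indices for which the ratio correction fails whatever its frequency ratios and number of steps.
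\end{abstract}

\section{Introduction}

High-frequency prices make it possible to measure the volatility of an asset at a given instant. The log-price is usually described by a semimartingale
\begin{equation}\label{model}
X_t=X_0+A_t+\int_0^t\sigma_s\,dB_s+\sum_{k=1}^K\int_0^t\gamma^{(k)}_{s-}\,dL^{(k)}_s,\qquad t\in[0,1],
\end{equation}
where $B$ is a Brownian motion, $A$ collects the drift and the jumps of finite variation, and $L^{(k)}$ is a pure jump L\'evy process with activity index $\beta_k\in[1,2)$. The data are
\begin{equation}\label{obs}
Y_{t_i}=X_{t_i}+\epsilon_{t_i},\qquad t_i=i\Delta_n,\quad \Delta_n=1/n,\quad i=0,\dots,n,
\end{equation}
where $\epsilon$ is market microstructure noise. The target is the spot volatility $\sigma_\tau^2$ at a fixed $\tau\in(0,1)$.

Small jumps of infinite variation are hard to separate from the Brownian part, and without structural assumptions they slow down every estimator of integrated volatility \citep{JR14}. For stable-like jumps, \citet{JT14} observed that an estimator built on the empirical characteristic function has a bias proportional to a power of the frequency. They removed it by a ratio of differences computed at three frequencies. The correction was carried over to spot volatility by \citet{LLL18}, and to truncated variations, with two steps, by \citet{BFH24} and \citet{BFZ25}. For several indices, \citet{JT16} proposed to repeat it. They assume that the numbers $2-\beta_k$ are multiples of a common mesh $\varrho$. Each step then gains at least $\varrho$ in the exponent of the bias, so that about $1/\varrho$ steps suffice.

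\citet{LL24} combined this iteration with the pre-averaging of \citet{JLMPV09} to estimate $\sigma_\tau^2$ under dependent noise. Their uncorrected estimator converges at a rate close to $n^{-1/8}$ when the largest index is at most $3/2$. For larger indices, their Theorem 3 asserts the same rate after $K$ steps, under the lattice assumption. Their Remark 3 adds that this assumption is inessential, because one can refine the lattice and take more steps. This raises a natural question: \emph{for given indices, how many steps are needed, and is this number always finite?}

The ratio correction is the $\Delta^2$ process of \citet{A26}. It is classical that one step, applied to a sum of powers, returns a series of powers led by the second exponent; see \citet{W89} and \citet{S03} for this process and its iteration. To our knowledge, the exponents produced by all later steps have not been determined for a general finite sum of powers, either in statistics or in numerical analysis.

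This paper makes three contributions. First, we determine these exponents. Apart from exceptional cancellations, which we control, one step acts on the set of indices as
\begin{equation}\label{leap}
\{\beta_1,\beta_2,\beta_3,\dots,\beta_K\}\longmapsto\{2\beta_2-\beta_1,\ \beta_2,\beta_3,\dots,\beta_K\},\qquad \beta_1>\dots>\beta_K .
\end{equation}
This holds for the ratio correction and for every non-degenerate analytic rule that is exact for a single index.

Second, we show that \eqref{leap} can stall. With two indices the largest one decreases linearly in the number of steps. With three indices whose gaps have an irrational ratio, it decreases only to $\beta_2+\beta_3-\beta_1$. Among $K\ge3$ indices in $(3/2,2)$, the proportion for which it ever reaches $3/2$ is at most $2^{2-K}$.

Third, we transfer these facts to the estimator. The central limit theorem holds exactly when the largest index has reached $3/2$, and until then we obtain the exact rate. This proves the central limit theorem for a set of non-lattice indices of positive measure, and disproves it, for every number of steps, on another such set. It also shows that $K$ steps can be too few on a lattice.

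Section \ref{sec:setup} states the model and Section \ref{sec:est} defines the estimators. The main results are in Section \ref{sec:res}, and Section \ref{sec:num} illustrates them. Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Model setup}\label{sec:setup}

We use the setting of \citet{LL24} with exactly stable drivers and a fixed range of dependence in the noise. Throughout, $C$ denotes a constant that may change from line to line.

\subsection{Latent log-price process}

The process \eqref{model} is defined on a filtered probability space $(\Omega,\cF,(\cF_t),\mathrm P)$, with $K\ge2$ and $2>\beta_1>\dots>\beta_K\ge1$.

\begin{asu}\label{asu:X}
$(B,L^{(1)},\dots,L^{(K)})$ is an $(\cF_t)$-L\'evy process with independent components, $B$ is a standard Brownian motion, and $\E[\exp(\mathrm iuL_t^{(k)})]=\exp(-t|u|^{\beta_k})$. The process $A$ is adapted, c\`adl\`ag and of finite variation, with $\E[1\wedge\int_s^t|dA|]\le C(t-s)$. Each of the processes $H=\sigma,\gamma^{(1)},\dots,\gamma^{(K)}$ is bounded, adapted and c\`adl\`ag, with
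\begin{equation}\label{holder}
\E[(H_t-H_s)^2]\le C|t-s|.
\end{equation}
Moreover, $\sigma^2$ is bounded away from zero and $\gamma^{(k)}_\tau\ne0$ almost surely for each $k$.
\end{asu}

The coefficients may depend on $B$ and on the $L^{(k)}$, so leverage and common jumps of price and volatility are allowed.

\subsection{Market microstructure noise}

\begin{asu}\label{asu:noise}
$\epsilon_{t_i}=w_{t_i}\chi_i$, where $w$ is bounded and adapted and satisfies \eqref{holder}. The sequence $(\chi_i)$ is centered, stationary, Gaussian and independent of $\cF_1$. Its covariance function satisfies $\rho(0)=1$ and $\rho(k)=0$ for $|k|>d$, with $d$ fixed.
\end{asu}

\section{Spot volatility estimator}\label{sec:est}

\subsection{Pre-averaging}

\begin{asu}\label{asu:g}
The weight function $g$ is nonnegative, Lipschitz, piecewise $C^1$, not identically zero, and zero outside $(0,1)$. The kernel $\kappa$ is nonnegative, piecewise Lipschitz and zero outside $[-1,1]$, with $\int\kappa=1$.
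\end{asu}

For a block size $p_n$, put $\delta_n=p_n\Delta_n$, $g_l=g(l/p_n)$ and $\phi^n_\beta=p_n^{-1}\sum_l g_l^\beta$. With $\Delta_i^nY=Y_{t_i}-Y_{t_{i-1}}$, the normalized pre-averaged increments are
\[
Z_i=\frac1{\sqrt{\phi_2^n\delta_n}}\sum_{l=1}^{p_n-1}g_l\,\Delta^n_{(i-1)p_n+l}Y .
\]
Let $G_k=(\phi_2^n\delta_n)^{-1}\sum_l(g_{l+1}-g_l)(g_{l+k+1}-g_{l+k})$. Near $\tau$, the noise contributes about $\Psi_nw_\tau^2$ to the variance of $Z_i$, where $\Psi_n=\sum_{|k|\le d}G_k\rho(k)$. For a bandwidth $h$ and $I_n=\{i:|t_i-\tau|\le h\}$, we estimate this contribution by
\[
\widehat W_n=\sum_{|k|\le d}G_k(D_{d+1}-D_{|k|}),\qquad D_k=\frac1{2|I_n|}\sum_{i\in I_n}(Y_{t_{i+k}}-Y_{t_i})^2 .
\]

\subsection{The initial estimator}

Let $\omega_i$ be proportional to $\kappa((i\delta_n-\tau)/h)$ with $\sum_i\omega_i=1$, and put $\widehat\varphi(u)=\sum_i\omega_i\cos(uZ_i)$. At the frequency $yu_n$, with $y>0$ fixed, the initial estimator is
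\begin{equation}\label{init}
\sh_0(y)=\frac{-2}{(yu_n)^2}\log\Big(\Big(\widehat\varphi(yu_n)\vee\frac1n\Big)\wedge\frac{n-1}n\Big)-\widehat W_n .
\end{equation}
This is the estimator of \citet{LL24}, up to the form of $\widehat W_n$. That form is immaterial here, because $\widehat W_n$ does not depend on $y$ and passes unchanged through all the corrections below. We use their conditions on $u_n$ and $h$.

\begin{asu}\label{asu:tune}
As $n\to\infty$, $p_n/\sqrt n\to\theta\in(0,\infty)$, $u_n\to0$, and
\[
\sup_n\frac{h}{u_n^6\sqrt{\delta_n}}<\infty,\qquad \frac h{\delta_n^{1/2+\varepsilon}}\to\infty\quad\text{for every }\varepsilon>0.
\]
\end{asu}

Then $\Psi_n\to\Psi=\theta^{-2}(\int g'^2/\int g^2)\sum_k\rho(k)$. We write $\Gamma=\sigma_\tau^2+\Psi w_\tau^2$ and
\[
r_n=\sqrt{\delta_n/h}=n^{-1/8+o(1)},\qquad s_n=u_n^2r_n,\qquad x_n=\sqrt{\delta_n}/u_n=n^{-1/4+o(1)} .
\]
By Lemma \ref{lem:exp} in the Appendix, $\sh_0(y)$ has a sampling error of order $r_n$ and a jump bias $f_0(x_n/y)$, where
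\begin{equation}\label{f0}
f_0(x)=\sum_{k=1}^Kc_k\,x^{2-\beta_k},\qquad c_k=2|\gamma_\tau^{(k)}|^{\beta_k}\frac{\int g^{\beta_k}}{(\int g^2)^{\beta_k/2}} .
\end{equation}

\subsection{Iterated de-biasing}

The ratio correction is Aitken's rule
\begin{equation}\label{aitken}
R(v_0,v_1,v_2)=v_0-\frac{(v_1-v_0)^2}{v_2-2v_1+v_0}=\frac{v_0v_2-v_1^2}{v_2-2v_1+v_0},
\end{equation}
with the value $v_0$ when the denominator is zero. We treat a wider class, because the precise formula turns out not to matter.

\begin{definition}\label{def:rule}
A \emph{rule} consists of a ratio $\zeta>1$ and a Borel function $R$ on $\R^{m+1}$, $m\ge2$, such that
\begin{enumerate}
\item $R(s\mathbf 1+cv)=s+cR(v)$ for all $s\in\R$ and $c\neq0$;
\item for each $Q\in(0,1)$, $R$ is real-analytic near $v_Q=(1,Q,\dots,Q^m)$ and $R(v_Q)=0$;
\item the function $\mu(Q)=\frac12\sum_{i=0}^mi^2Q^i\,\partial_iR(v_Q)$ is not identically zero.
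\end{enumerate}
\end{definition}

The first two conditions say that the rule removes a single power exactly, whatever its coefficient and exponent. The third is the non-degeneracy condition. For Aitken's rule,
\begin{equation}\label{grad}
\nabla R(v_Q)=\frac{(Q^2,\,-2Q,\,1)}{(1-Q)^2},\qquad \mu(Q)=\frac{Q^2}{(1-Q)^2}.
\end{equation}
Given rules $(R_j,\zeta_j)$, $j\ge1$, and a constant $\xi\ge0$, the $j$-step estimator and its noise-free counterpart are
\begin{align}
\sh_j(y)&=R_j\Big(\big(\sh_{j-1}(\zeta_j^{\,i}y)\big)_{i}\Big)+\xi s_ny^2,\label{iter}\\
f_j(x)&=R_j\Big(\big(f_{j-1}(\zeta_j^{-i}x)\big)_{i}\Big).\label{fj}
\end{align}
We write $\sh_j=\sh_j(1)$. The procedure of \citet{LL24} is \eqref{iter} with Aitken's rule, a constant ratio and $\xi>0$. The term in $\xi$ goes back to \citet{JT16}, and ratios that vary with the step are used by \citet{BFH24}.

To see where \eqref{leap} comes from, take $K=2$, $\lambda_k=2-\beta_k$ and $Q_k=\zeta^{-\lambda_k}$. One Aitken step gives
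\begin{equation}\label{twoterm}
f_1(x)=\frac{c_1c_2(Q_1-Q_2)^2\,x^{\lambda_2}}{c_1(1-Q_1)^2+c_2(1-Q_2)^2\,x^{\lambda_2-\lambda_1}} .
\end{equation}
The power $x^{\lambda_1}$ has gone, but expanding the denominator creates $x^{2\lambda_2-\lambda_1}$. This is the bias of a component with index $2\beta_2-\beta_1$, which was not in the data. The difficulty is to show that such terms are not cancelled at later steps.

\section{Asymptotic properties}\label{sec:res}

Put $\cB_0=\{\beta_1,\dots,\beta_K\}$. If $b_1>b_2$ are the two largest points of $\cB_j$, put
\[
\cB_{j+1}=\big(\cB_j\setminus\{b_1\}\big)\cup\{2b_2-b_1\}.
\]
These are sets, so coinciding points merge. The \emph{effective index} after $j$ steps is $\beta^{(j)}=\max\cB_j$. It decreases strictly to a limit $\beta^{(\infty)}\ge-\infty$. The \emph{gaps} of $\cB_j$ are the distances from $\beta^{(j)}$ to the other points. One step keeps the smallest gap and subtracts it from the others. This is the fully subtractive version of Euclid's algorithm, studied by \citet{MN89}.

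The first theorem shows that the effective index governs the bias, in the sense that
\begin{equation}\label{law}
f_j(x)=C_j\,x^{2-\beta^{(j)}}(1+o(1))\quad\text{as }x\downarrow0,\qquad\text{with }C_j\neq0 .
\end{equation}

\begin{thm}\label{thm:law}
Let $f_0(x)=\sum_kc_kx^{2-\beta_k}$ with arbitrary nonzero real coefficients. Then \eqref{law} holds for all $j\ge0$ in each of the following cases.
\begin{enumerate}
\item The rules are arbitrary, and $(\beta_1,\dots,\beta_K)$ lies outside a Lebesgue-null set that depends only on the rules.
\item All steps use Aitken's rule with the same ratio $\zeta$, the numbers $2-\beta_k$ are linearly independent over $\mathbb Q$, and $\zeta$ lies outside a countable set that depends only on the indices.
\item All steps use Aitken's rule, the indices are arbitrary, and each $\zeta_j$ avoids at most one value, which is determined by $f_0$ and the earlier ratios. Here we exclude the case where $\beta_2=2\beta_1-2$ and, for some $k$, both $\beta_k=3\beta_1-4$ and $c_1c_k=c_2^2$.
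\item All steps use Aitken's rule with arbitrary ratios, $K=3$, and $(\beta_1-\beta_3)/(\beta_1-\beta_2)$ has an infinite continued fraction $[q_1;q_2,\dots]$ with all $q_i\le2$.
\end{enumerate}
For $K=2$ and Aitken's rule, \eqref{law} also holds for $j\le3$, for all indices and ratios.
\end{thm}

Theorem \ref{thm:law} is deterministic, so it describes the iteration on any bias that is a finite sum of powers. The next theorem shows how far the effective index can fall. The relevant number of steps is
\[
N=\inf\{j\ge0:\beta^{(j)}\le3/2\}\in\{0,1,\dots,\infty\}.
\]

\begin{thm}\label{thm:euclid}
\begin{enumerate}
\item $\beta^{(\infty)}=-\infty$ if and only if all gaps of $\cB_0$ are rational multiples of one another. For $K=2$ we have $\beta^{(j)}=\beta_1-j(\beta_1-\beta_2)$.
\item Let $K=3$ and $\beta_*=\beta_2+\beta_3-\beta_1$. If $(\beta_1-\beta_3)/(\beta_1-\beta_2)$ is irrational, then
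\[
\beta^{(\infty)}=\beta_*,
\]
so that $N<\infty$ if and only if $\beta_*<3/2$. If this ratio is the rational number $[q_1;q_2,\dots,q_l]$, let $q=\sum_iq_i$ and let $\varrho$ be the largest number of which both gaps are integer multiples. Then $\beta^{(j)}=\beta_*+(q+1-j)\varrho$ for $j\ge q-2$.
\item If $K\ge3$ and the gaps of $\cB_0$ are linearly independent over $\mathbb Q$, then
\[
\beta^{(\infty)}\ge\max_{3\le k\le K}\frac{\beta_2+\dots+\beta_k-\beta_1}{k-2}.
\]
Among the index vectors with all entries in $(3/2,2)$, those with $N<\infty$ have relative Lebesgue measure at most $2^{2-K}$, and exactly $1/2$ when $K=3$.
\end{enumerate}
\end{thm}

We now return to the estimator. The coefficients in \eqref{f0} are random, but in cases 1, 2 and 4 of Theorem \ref{thm:law} the conditions do not involve them. In case 3, Fubini's theorem shows that \eqref{law} holds almost surely up to step $j$ for almost all $(\zeta_1,\dots,\zeta_j)$, provided the excluded case has probability zero.

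\begin{thm}\label{thm:clt}
Let Assumptions \ref{asu:X}--\ref{asu:tune} hold and fix $j\ge0$. Suppose that \eqref{law} holds almost surely at the steps $0,\dots,j\wedge N$.
\begin{enumerate}
\item If $j<N$, then
\begin{equation}\label{slow}
x_n^{-(2-\beta^{(j)})}\big(\sh_j-\sigma_\tau^2\big)\to^pC_j\ne0 .
\end{equation}
The error is thus of order $n^{-(2-\beta^{(j)})/4+o(1)}$, and $r_n^{-1}|\sh_j-\sigma_\tau^2|\to^p\infty$.
\item If $j=N$, then
\begin{equation}\label{clt}
\sqrt{\frac h{p_n\Delta_n}}\cdot\frac{\sh_j-\sigma_\tau^2}{\sqrt2\,\Gamma}\to^d\mathcal N\Big(0,\int\kappa^2\Big).
\end{equation}
If all steps use Aitken's rule and $\xi>0$, then \eqref{clt} also holds for every $j>N$.
\end{enumerate}
\end{thm}

For the procedure of \citet{LL24}, with any ratio and for almost all indices, the central limit theorem therefore holds after $j$ steps if and only if $j\ge N$. We note three consequences.

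First, no lattice is needed when $\beta^{(\infty)}<3/2$. This covers almost all pairs of indices, and almost all triples with $\beta_*<3/2$.

Second, the number of components does not bound the number of steps. For $K=2$ and $\beta_1>3/2$ we have $N=\lceil(\beta_1-3/2)/(\beta_1-\beta_2)\rceil$. Take constant $\sigma,\gamma^{(k)},w$ and $(\beta_1,\beta_2)=(1.9,1.8)$, which satisfies the lattice assumption. By the last sentence of Theorem \ref{thm:law}, the error after $K=2$ steps is of order $n^{-0.075+o(1)}$, for all ratios and all $\xi$. Theorem 3 of \citet{LL24} therefore fails if $K$ is the number of components that are present. The count must include empty lattice sites, as in the padding described in their Remark 3.

Third, padding does not extend the result to general indices. For a triple with commensurable gaps and $\beta_*>3/2$, Theorem \ref{thm:euclid} gives
\begin{equation}\label{Nlat}
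N=q+1+\Big\lceil\frac{\beta_*-3/2}{\varrho}\Big\rceil ,
\end{equation}
which diverges as the mesh shrinks. For almost every triple with $\beta_*\ge3/2$, no number of steps gives \eqref{clt}, and the error is always of larger order than $n^{-(2-\beta_*)/4}$.

\begin{rmk}
The barrier belongs to the iteration and is not a minimax bound. The transformation of \citet{S55} of order $K$, which fits all powers at once, removes \eqref{f0} exactly. A joint fit of several stable components in a L\'evy model is studied by \citet{M20}. Case 1 of Theorem \ref{thm:law} says that the barrier cannot be moved by changing the ratios, or by replacing \eqref{aitken} with any other rule of Definition \ref{def:rule}, however many frequencies it uses.
\end{rmk}

\begin{rmk}
Let $K=4$, with linearly independent gaps. As soon as the largest gap of $\cB_j$ is at least the sum of the other two, the lowest point is never reached, and $\beta^{(\infty)}$ is given by the three-index formula applied to the top three points. The gap vectors for which this never happens form a null set \citep{MN89}, which is a copy of the fractal known as the Rauzy gasket \citep{AS13}. We do not use these facts.
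\end{rmk}

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} lists effective indices computed directly from \eqref{leap}; no simulation is involved. Its last row is
\begin{equation}\label{golden}
\beta_1=1.9,\qquad\beta_2=1.8,\qquad\beta_3=1.9-0.1\,\Phi,\qquad\Phi=(1+\sqrt5)/2 .
\end{equation}

\begin{table}[ht]
\centering
\caption{Effective indices and the number $N$ of steps needed to reach $3/2$.}\label{tab}
\vspace{0.2cm}
\begin{tabular}{|l|cccccc|c|c|}
\hline
Indices&$j=1$&$2$&$3$&$4$&$5$&$6$&$\beta^{(\infty)}$&$N$\\
\hline
$1.9,\ 1.8$&1.800&1.700&1.600&1.500&1.400&1.300&$-\infty$&4\\
$1.9,\ 1.8,\ 1.74$&1.800&1.740&1.700&1.680&1.660&1.640&$-\infty$&13\\
$1.9,\ 1.8,\ 1.738$&1.800&1.738&1.700&1.676&1.662&1.652&$-\infty$&80\\
$1.9,\ 1.8,\ 1.73819\ldots$&1.800&1.738&1.700&1.676&1.662&1.653&1.638&$\infty$\\
\hline
\end{tabular}
\end{table}

The first three rows fall under case 3 of Theorem \ref{thm:law}. They show that a third component, less active than the other two, can raise the number of steps from 4 to 80.

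The last row falls under case 4, since $\Phi=[1;1,1,\dots]$, so there is no exceptional set. Each step divides the pair of gaps by $\Phi$, and $\beta^{(j)}=\beta_*+0.1\,\Phi^{2-j}$ with $\beta_*=1.6381\ldots$. Hence, for the indices \eqref{golden} and Aitken's rule,
\[
n^{0.0905}\,|\sh_j-\sigma_\tau^2|\to^p\infty
\]
for every $j$, all ratios and every $\xi$, whereas the intended exponent is $0.125$. For the indices $(2-\varepsilon,\,2-2\varepsilon,\,2-\varepsilon-\Phi\varepsilon)$ the limiting exponent is $(1+\Phi^2)\varepsilon/4$, which can be arbitrarily small.

\section{Conclusion and future work}\label{sec:con}

Iterated de-biasing runs a Euclidean algorithm on the jump activity indices. This determines the rate of the spot volatility estimator after each step and the number of steps that the central limit theorem requires. It also explains the lattice assumption of earlier work: commensurable gaps are exactly what keeps the algorithm moving.

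Three questions remain open. First, with a constant ratio and indices in the null set of Theorem \ref{thm:law}, we have proved \eqref{law} only in the cases listed there. In particular, the count \eqref{Nlat} is proved to be exact for generic step-dependent ratios, but not for a constant one. Second, the number of steps is fixed as $n\to\infty$, as in the earlier literature, and we do not treat a number that grows with $n$. Third, asymmetric jumps and truncated variations have bias expansions with additional terms, and it would be useful to know whether a similar barrier limits their de-biasing.

\appendix
\section*{Appendix}
\setcounter{section}{1}

We first introduce some notation. Lemmas \ref{lem:step}--\ref{lem:axis} then analyze the deterministic iteration, and Lemma \ref{lem:exp} expands the initial estimator. The theorems are proved last.

\subsection{Preliminary definition}

Let $S\subset[0,\infty)$ be an additive monoid generated by finitely many positive numbers. Put $S_+=S\setminus\{0\}$ and $a=\min S_+$. An element of $S_+$ is \emph{irreducible} if it does not lie in $S_++S_+$. The irreducible elements include $a$, generate $S$, and belong to every generating set.

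The \emph{blow-up} $S'$ is the monoid generated by $a$ and the numbers $\nu-a$, $\nu\in S_+$. This operation is familiar from the resolution of curve singularities \citep{L71}. It suffices to let $\nu$ run through any generating set of $S$. Indeed, the monoid so obtained contains $S$, and every element of $S_+$ is a generator plus an element of $S$. If $S_j$ denotes the monoid generated by the gaps of $\cB_j$, it follows that
\begin{equation}\label{blow}
S_{j+1}=S_j',\qquad \beta^{(j)}-\beta^{(j+1)}=\min (S_j)_+ .
\end{equation}

A \emph{series on $S$} is a sum $U(x)=\sum_{\nu\in S}U_\nu x^\nu$ that converges absolutely for small $x>0$. Since $\sum_{\nu>0}|U_\nu|x^\nu\to0$ as $x\downarrow0$, finitely many such series can be substituted into a function that is analytic at their constant terms. The result is again a series on $S$, and it is computed by formal substitution.

\begin{definition}
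A function $f$ has \emph{type} $(\lambda,S)$, with $\lambda>0$, if $f(x)=cx^\lambda U(x)$ for small $x$, where $c\neq0$ and $U$ is a series on $S$ with $U_0=1$ and $U_\nu\ne0$ for every irreducible $\nu$. The \emph{axis} of $f$ is the power series $\sum_{k\ge0}U_{ka}\eta^k$.
\end{definition}

The function $f_0$ has type $(2-\beta_1,S_0)$. If $f_j$ has type $(2-\beta^{(j)},S_j)$, then \eqref{law} holds. For a rule $(R,\zeta)$ we put
\[
M(Q,z)=\sum_{i=0}^m\partial_iR(v_Q)(Qz)^i .
\]

Finally, we need the iteration on a sum of two powers. Fix $j\ge0$ and $(\lambda,a)$, and let $P_0(\eta)=1+\eta$. Given $P_l$, form the power series
\begin{equation}\label{T}
R\Big(\big(Q^iP_l(z^i\eta)\big)_i\Big),\qquad (R,\zeta)=(R_{j+l+1},\zeta_{j+l+1}),\quad Q=\zeta^{-(\lambda+la)},\quad z=\zeta^{-a}.
\end{equation}
It has no constant term. If its linear term is nonzero, divide by that term to obtain $P_{l+1}=1+\cdots$. We call $(\lambda,a)$ \emph{good for $j$} if every $P_l$ is defined and has a nonzero coefficient of $\eta$.

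\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:step}
Let $f=cx^\lambda U$ have type $(\lambda,S)$, let $(R,\zeta)$ be a rule, and put $Q=\zeta^{-\lambda}$. Then $R((f(\zeta^{-i}x))_i)=cx^\lambda V(x)$, where $V$ is a series on $S$ with $V_0=0$ and
\begin{equation}\label{mult}
V_\nu=M(Q,\zeta^{-\nu})\,U_\nu\qquad\text{for every irreducible }\nu .
\end{equation}
Call the step \emph{regular} if the multipliers in \eqref{mult} are nonzero and $V_{2a}\ne0$. A regular step produces a function of type $(\lambda+a,S')$.
\end{lem}

\begin{proof}
By homogeneity, $V(x)=R((Q^iU(\zeta^{-i}x))_i)$. Expand $R$ at $v_Q$. The constant term is zero, the linear term is $\sum_{\nu>0}M(Q,\zeta^{-\nu})U_\nu x^\nu$, and all other terms have exponents in $S_++S_+$. This proves \eqref{mult}.

If the step is regular, then $V_a\ne0$, and $U'=V/(V_ax^a)$ is a series on $S'$ with constant term 1. An irreducible element of $S'$ is either $a$, or $\nu-a$ with $\nu$ irreducible in $S$. The corresponding coefficient of $U'$ is $V_{2a}/V_a$ or $V_\nu/V_a$, and neither is zero.
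\end{proof}

\begin{lem}\label{lem:aitken}
For Aitken's rule, the multipliers in \eqref{mult} are nonzero, and $V_{2a}=0$ if and only if
\begin{equation}\label{cancel}
\frac{U_{2a}}{U_a^2}=F(\zeta)^2,\qquad F(\zeta)=\frac12\Big(1+\frac{\tanh(\frac a2\log\zeta)}{\tanh(\frac\lambda2\log\zeta)}\Big).
\end{equation}
The function $F$ is positive. It is strictly monotone if $\lambda\neq a$, and $F<1$ if $\lambda>a$.
\end{lem}

\begin{proof}
By \eqref{grad}, $M(Q,z)=Q^2(1-z)^2/(1-Q)^2$, which is nonzero for $z\ne1$. Since $a=\min S_+$, the coefficient $V_{2a}$ depends only on $U_a$ and $U_{2a}$. We may therefore compute it for $U=1+U_a\eta+U_{2a}\eta^2$ with $\eta=x^a$. With $z=\zeta^{-a}$, the second form of \eqref{aitken} gives
\[
V=\frac{Q^2(1-z)^2\big(U_a\eta+(1+z)^2U_{2a}\eta^2+O(\eta^3)\big)}{(1-Q)^2+(1-Qz)^2U_a\eta+O(\eta^2)} .
\]
Hence
\[
V_{2a}=M(Q,z)(1+z)^2\Big(U_{2a}-U_a^2\Big(\frac{1-Qz}{(1-Q)(1+z)}\Big)^2\Big).
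\]
The inner fraction equals $\frac12\big(1+\frac{1-z}{1+z}\cdot\frac{1+Q}{1-Q}\big)=F(\zeta)$. The logarithmic derivative of $\tanh(at/2)/\tanh(\lambda t/2)$ in $t>0$ is $a/\sinh(at)-\lambda/\sinh(\lambda t)$. It has a constant nonzero sign when $\lambda\ne a$, because $s/\sinh s$ is strictly decreasing. The other claims are immediate.
\end{proof}

\begin{lem}\label{lem:good}
For any sequence of rules and any $j\ge0$, almost every $(\lambda,a)\in(0,\infty)^2$ is good for $j$. For any rule, $M(\zeta^{-\lambda},\zeta^{-\nu})\ne0$ for almost every $(\lambda,\nu)\in(0,\infty)^2$.
\end{lem}

\begin{proof}
We first describe one step near $z=1$. Expand $R((Q^ie^{\ell_i})_i)$ as a power series in $(\ell_0,\dots,\ell_m)$, using the linear coordinates
\[
\ell_0,\qquad b=\ell_1-\ell_0,\qquad d_i=\ell_i-2\ell_{i+1}+\ell_{i+2}\quad(0\le i\le m-2).
\]
By homogeneity, this function is $e^{\ell_0}$ times a function of $b$ and the $d_i$. If all $d_i$ vanish, it equals $e^{\ell_0}R(v_{Qe^b})=0$. Therefore
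\begin{equation}\label{normal}
R\big((Q^ie^{\ell_i})_i\big)=e^{\ell_0}\Big(\sum_i\mu_i(Q)d_i+\Lambda\Big),
\end{equation}
where every monomial of $\Lambda$ has degree at least two in $b,d_0,\dots,d_{m-2}$ and contains some $d_i$. All coefficients are analytic in $Q\in(0,1)$. Differentiating along $\ell_i=\varepsilon i^2/2$ and along $\ell_i=\varepsilon z^i$ gives
\[
\sum_i\mu_i(Q)=\mu(Q),\qquad M(Q,z)=(1-z)^2\sum_i\mu_i(Q)z^i .
\]
Thus the analytic function $M(\zeta^{-\lambda},\zeta^{-\nu})$ is not identically zero, which proves the second claim.

Let $P$ be a power series with $P(0)=1$ and $\log P=\sum_{k\ge1}\alpha_k\eta^k$. Substituting $\ell_i=\log P(z^i\eta)$ gives
\[
b=\sum_k\alpha_k(z^k-1)\eta^k,\qquad d_i=\sum_k\alpha_kz^{ik}(1-z^k)^2\eta^k .
\]
So $b$ is divisible by $1-z$, each $d_i$ by $(1-z)^2$, and $\Lambda$ by $(1-z)^3$. Put
\[
W=(1-z)^{-2}R\big((Q^iP(z^i\eta))_i\big).
\]
By \eqref{normal}, each coefficient of $W$ is a polynomial in $z$ and in finitely many coefficients of $P$, with coefficients analytic in $Q$. Moreover,
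\begin{equation}\label{limit}
W\big|_{z=1}=\mu(Q)\,P\cdot\Big(\eta\frac{d}{d\eta}\Big)^2\log P .
\end{equation}
For $P=(1+\eta)^{1-2l}$, the right-hand side is
\begin{equation}\label{solve}
\mu(Q)\,(1-2l)\,\eta\,(1+\eta)^{1-2(l+1)} .
\end{equation}

Now fix an integer $l_0\ge1$ and the convex open set $\mathcal D=\{(\lambda,a):\lambda>0,\ \lambda+l_0a>0\}$. It contains $(0,\infty)^2$ and the half-line $a=0$. Let $\mathcal O$ be the ring of quotients of real-analytic functions on $\mathcal D$ whose denominator does not vanish identically on this half-line. Restriction to $a=0$ is a ring homomorphism on $\mathcal O$. An element with a nonzero restriction is invertible in $\mathcal O$, and it is finite and nonzero almost everywhere on $\mathcal D$.

We claim that, for $l\le l_0$, the series $P_l$ has coefficients in $\mathcal O$ and restricts to $(1+\eta)^{1-2l}$. This is clear for $l=0$. Suppose it holds for some $l<l_0$, and form $W$ from $P_l$ with the $R$, $Q$ and $z$ of \eqref{T}. Then $W$ has coefficients in $\mathcal O$, and it restricts to \eqref{solve} with $Q=\zeta^{-\lambda}$. Its coefficient of $\eta$ restricts to $\mu(\zeta^{-\lambda})(1-2l)\not\equiv0$ and is therefore invertible. Dividing $W$ by its linear term gives $P_{l+1}$ and proves the claim for $l+1$.

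The coefficient of $\eta$ in $P_l$ thus restricts to the odd integer $1-2l$. Outside a null set, it is nonzero and all the divisions above are by nonzero numbers. A union over $l_0$ completes the proof.
\end{proof}

A \emph{run} is a maximal sequence of consecutive steps that subtract the same smallest gap.

\begin{lem}\label{lem:axis}
Let the gaps of $\cB_0$ be linearly independent over $\mathbb Q$. Suppose that a run with smallest gap $a$ begins at step $j+1$ and includes step $j+l+1$, and that steps $1,\dots,j+l$ are regular. Define $P_0,P_1,\dots$ by \eqref{T} with $\lambda=2-\beta^{(j)}$. Then the axis of $f_{j+l}$ is $P_l(\alpha\eta)$ for some $\alpha\ne0$. If the multipliers at step $j+l+1$ are nonzero, then this step is regular if and only if $P_{l+1}$ has a nonzero coefficient of $\eta$.
\end{lem}

\begin{proof}
Each step changes the gaps by an invertible integer matrix, so every $\cB_i$ has $K-1$ linearly independent gaps. By Lemma \ref{lem:step} and \eqref{blow}, $f_i$ has type $(2-\beta^{(i)},S_i)$ for $i\le j+l$.

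We first show that the axis of $f_j$ is $1+\alpha\eta$. For $j=0$ this holds because no other gap is a multiple of $a$. For $j\ge1$, let $a^-$ be the smallest gap of $\cB_{j-1}$. Since a new run begins, $a=\nu-a^-$ for another gap $\nu$ of $\cB_{j-1}$. Let $V$ be the series of Lemma \ref{lem:step} at step $j$. The coefficient of $\eta^k$ in the axis of $f_j$ is proportional to the coefficient of $V$ at the exponent
\[
a^-+ka=k\nu-(k-1)a^- .
\]
For $k\ge2$ this number is not in $S_{j-1}$, by linear independence, so the coefficient is zero. Also $\alpha\neq0$, because $a$ is irreducible in $S_j$.

Next consider a step within the run. By linear independence, a sum of elements of the current monoid is an integer multiple of $a$ only if every summand is. Discarding all exponents that are not integer multiples of $a$ therefore commutes with products, with dilations of $x$, and with substitution into $R$. Hence, if the axis before the step is $P_i(\alpha\eta)$, then $\sum_kV_{ka}\eta^k$ is the series \eqref{T} for $P_i$, evaluated at $\alpha\eta$. When $V_a\ne0$, this gives
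\[
\sum_{k\ge0}\frac{V_{(k+1)a}}{V_a}\eta^k=P_{i+1}(\alpha\eta).
\]
If the run continues, the left-hand side is the next axis, which proves the first claim by induction. Its coefficient of $\eta$ is $V_{2a}/V_a$, which proves the second.
\end{proof}

\begin{lem}\label{lem:exp}
Under Assumptions \ref{asu:X}--\ref{asu:tune}, there are variables $\mathcal E_n$ and $\mathcal V_n$ such that, for every fixed $y>0$,
\begin{equation}\label{exp0}
\sh_0(y)=\sigma_\tau^2+r_n\mathcal E_n+f_0(x_n/y)+s_n\big(y^2\mathcal V_n+o_p(1)\big).
\end{equation}
Here $\mathcal E_n/(\sqrt2\,\Gamma)\to^d\mathcal N(0,\int\kappa^2)$, and $\mathcal V_n$ converges in distribution to a law without atoms. Moreover,
\begin{equation}\label{scales}
x_n^{1/2}=o(s_n),\qquad s_n=o(x_n^\lambda)\quad\text{for every }\lambda<1/2 .
\end{equation}
\end{lem}

Expansions of this form are due to \citet{JT14} and \citet{LL24}. We give a direct proof for the present model.

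\begin{proof}
\emph{Step 1: orders of magnitude.} Assumption \ref{asu:tune} gives $h=\delta_n^{1/2+o(1)}$ and $u_n=\delta_n^{o(1)}$. Hence $r_n$ and $s_n$ are $\delta_n^{1/4+o(1)}$, $x_n=\delta_n^{1/2+o(1)}$, and every positive power of $\delta_n$ is negligible against every power of $u_n$. In addition,
\begin{equation}\label{orders}
\frac{x_n}{s_n^2}=\frac h{u_n^5\sqrt{\delta_n}}\to0,\qquad\frac{\sqrt h}{r_nu_n^4}=\frac h{u_n^4\sqrt{\delta_n}}\to0 .
\end{equation}
This proves \eqref{scales}. We also have $1/p_n\asymp\delta_n=o(h)$, $\max_i\omega_i=O(r_n^2)$ and $r_n^{-2}\sum_i\omega_i^2\to\int\kappa^2$.

\emph{Step 2: freezing the coefficients.} Let $\tau_n=\tau-2h$. For large $n$, all blocks with $\omega_i\ne0$ lie in $[\tau_n,\tau+h]$. The noise enters the sum defining $Z_i$ as $-\sum_{l=0}^{p_n-1}(g_{l+1}-g_l)\epsilon_{t_{(i-1)p_n+l}}$. Let $Z_i^0$ be obtained from $Z_i$ by deleting $A$, replacing $\sigma,\gamma^{(k)},w$ with their values at $\tau_n$, and deleting the noise terms with $l<d$. We claim that
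\begin{equation}\label{freeze}
\E[1\wedge|Z_i-Z_i^0|]\le C\sqrt h .
\end{equation}
The process $A$ contributes $O(\sqrt{\delta_n})$. A jump of some $L^{(k)}$ of size above 1 occurs in the block with probability $O(\delta_n)$. Without these jumps, $L^{(k)}$ is a square integrable martingale, by symmetry. By the It\^o isometry and \eqref{holder}, freezing the integrands against these martingales and against $B$ gives an error with second moment $O(h)$. Since $|g_{l+1}-g_l|\le C/p_n$ and $\chi$ is $d$-dependent and independent of $w$, freezing $w$ gives an error with second moment $O(h/(p_n\delta_n))=O(h)$. The deleted noise terms have second moment $O(1/(p_n^2\delta_n))=O(\delta_n)$. This proves \eqref{freeze}.

Given $\cF_{\tau_n}$, the $Z_i^0$ are independent and identically distributed, and
\[
Z_i^0=\sqrt{\Gamma_n}\,N_i+J_i,\qquad \Gamma_n=\sigma_{\tau_n}^2+\big(\Psi_n+O(1/p_n)\big)w_{\tau_n}^2 .
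\]
The $N_i$ are standard normal and independent of $\cF_{\tau_n}$ and of the jump parts $J_i$. The conditional characteristic function of $Z_i^0$ at $u>0$ is
\[
\varphi(u)=\exp\Big(-\frac{u^2}2\Big(\Gamma_n+\sum_kc_{k,n}\big(\sqrt{\delta_n}/u\big)^{2-\beta_k}\Big)\Big),\qquad c_{k,n}=\frac{2|\gamma^{(k)}_{\tau_n}|^{\beta_k}\phi^n_{\beta_k}}{(\phi_2^n)^{\beta_k/2}} .
\]
By \eqref{holder}, $c_{k,n}=c_k+O_p(\sqrt h)$ and $\Gamma_n\to^p\Gamma$.

\emph{Step 3: the empirical characteristic function.} Let $u=yu_n$ and $v=u\sqrt{\Gamma_n}$. We have
\[
\E[1\wedge J_i^2]\le C\int_0^1\big(1-\E\cos(sJ_i)\big)ds\le C\delta_n^{1-\beta_1/2}.
\]
Together with \eqref{freeze} and conditional independence, this gives
\[
\widehat\varphi(u)-\varphi(u)=\sum_i\omega_i\big(\cos(vN_i)-e^{-v^2/2}\big)+O_p\big(\sqrt h+r_n\delta_n^{1/2-\beta_1/4}\big).
\]
By Step 1 the remainder is $o_p(r_nu_n^4)$. Let $H_k$ be the Hermite polynomials, so that $\cos(vN_i)=e^{-v^2/2}\sum_k(-1)^kv^{2k}H_{2k}(N_i)/(2k)!$, and put $\mathcal M_{k}=r_n^{-1}\sum_i\omega_iH_k(N_i)$. By Lyapunov's theorem, $\mathcal M_k\to^d\mathcal N(0,k!\int\kappa^2)$ for $k=2,4$. Since $e^{-v^2/2}/\varphi(u)=1+O(\delta_n^{1-\beta_1/2})$, we get
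\[
\frac{\widehat\varphi(u)}{\varphi(u)}=1-\frac{r_nv^2}2\mathcal M_2+\frac{r_nv^4}{24}\mathcal M_4+o_p(r_nu_n^4).
\]
In particular $(1-\widehat\varphi(u))/u^2\to^p\Gamma/2$, so the truncation in \eqref{init} is inactive with probability tending to one. Taking logarithms adds an error $O_p(r_n^2u_n^4)$, and $\sqrt h=o(s_n)$ by \eqref{orders}. We obtain \eqref{exp0} with
\[
\mathcal E_n=\Gamma_n\mathcal M_2+r_n^{-1}\big(\Gamma_n-\sigma_\tau^2-\widehat W_n\big),\qquad \mathcal V_n=-\Gamma_n^2\mathcal M_4/12 .
\]
As $\mathcal M_4$ is independent of $\Gamma_n$ and $\Gamma>0$, the limit law of $\mathcal V_n$ has no atoms.

\emph{Step 4: the noise correction.} Let $D_k^0$ be $D_k$ computed from $w_{\tau_n}\chi_i$ in place of $Y_{t_i}$. Since $X$ is a semimartingale, $\sum_{i\le n}(\Delta_i^nX)^2=O_p(1)$. Minkowski's inequality and \eqref{holder} then give
\[
\sqrt{D_k}-\sqrt{D_k^0}=O_p\big(|I_n|^{-1/2}+\sqrt h\big).
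\]
By $d$-dependence, $D_k^0=w_{\tau_n}^2(1-\rho(k))+O_p(|I_n|^{-1/2})$. As $|I_n|^{-1}=O(h)$ and $G_k=O(1)$, it follows that $\widehat W_n=\Psi_nw_{\tau_n}^2+O_p(\sqrt h)$. Hence $\mathcal E_n=\Gamma\mathcal M_2+o_p(1)$, which completes the proof.
\end{proof}

\subsection{Proof of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:law}]
By Lemma \ref{lem:step} and \eqref{blow}, it suffices to show that every step is regular. Note that at every step after the first, the current exponent $\lambda$ exceeds the current smallest gap $a$. Indeed, the preceding step increased the exponent by its own smallest gap, which is at least $a$.

\emph{Case 1.} For almost all indices the gaps are linearly independent over $\mathbb Q$. The vector consisting of $2-\beta^{(j)}$ and the gaps of $\cB_j$ is then the image of $(2-\beta_k)_{k\le K}$ under one of countably many invertible integer matrices. The preimage of a null set of $\R^2$ under two rows of such a matrix is null. By Lemma \ref{lem:good}, almost all indices therefore have the following property: for every $j$ and every gap $\nu$ of $\cB_j$, the pair $(2-\beta^{(j)},\nu)$ is good for $j$ and gives a nonzero multiplier at step $j+1$. This property does not involve the $c_k$. By Lemma \ref{lem:axis} and induction, it makes every step regular.

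\emph{Case 2.} The gaps are linearly independent, and the multipliers are nonzero by Lemma \ref{lem:aitken}. For Aitken's rule with a constant ratio, the coefficients of $P_l$ are rational functions of $(\zeta^{-\lambda},\zeta^{-a})$, and these functions do not depend on $\zeta$ or $j$. By Lemma \ref{lem:good}, the coefficients of $\eta$ and the quantities by which we divide are nonzero rational functions. At the start of each run, $\lambda/a$ is irrational, by the linear independence of the $2-\beta_k$. A nonzero polynomial in $(\zeta^{-\lambda},\zeta^{-a})$ is then a nontrivial combination of distinct real powers of $\zeta$, and has finitely many zeros. Outside a countable set of ratios, every run therefore starts from a good pair, and Lemma \ref{lem:axis} applies.

\emph{Case 3.} Suppose that the first $j-1$ steps are regular. At step $j$, the left-hand side of \eqref{cancel} is determined by $f_0$ and $\zeta_1,\dots,\zeta_{j-1}$. If $\lambda\ne a$, Lemma \ref{lem:aitken} shows that at most one $\zeta_j$ solves \eqref{cancel}. The equality $\lambda=a$ can occur only for $j=1$, where it means $\beta_2=2\beta_1-2$. Then $F\equiv1$, and \eqref{cancel} says that some $\beta_k$ equals $3\beta_1-4$ and that $c_k/c_1=(c_2/c_1)^2$. This is the excluded case.

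\emph{Case 4 and the last assertion.} The gaps are linearly independent, so Lemma \ref{lem:axis} applies. At the first step of a run the axis is $1+\alpha\eta$. Thus $U_{2a}=0$, and the step is regular because $F>0$. At the second step of a run, \eqref{twoterm} shows that the axis has the form $1/(1+\alpha'\eta)$. Thus $U_{2a}/U_a^2=1$, and the step is regular because $\lambda>a$ gives $F<1$. In case 4, the lengths of the runs are the partial quotients $q_i\le2$, so every step is regular. For $K=2$, the first two steps are regular, and at the third step $V_a\ne0$ by \eqref{mult}. This gives \eqref{law} for $j\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
For a set $\cB$ with points $b_1>b_2>\cdots$ and $3\le k\le|\cB|$, put
\[
\Pi_k(\cB)=\frac{b_2+\dots+b_k-b_1}{k-2}<b_1 .
\]
Consider a step at which no points merge. The new maximum is $b_2$, and below it lie the $k-1$ distinct points $b_3,\dots,b_k$ and $2b_2-b_1$. The $k-1$ largest points below $b_2$ have at least the same sum. Hence
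\begin{equation}\label{mono}
\Pi_k(\cB_{j+1})\ge\frac{b_3+\dots+b_k+(2b_2-b_1)-b_2}{k-2}=\Pi_k(\cB_j),
\end{equation}
with equality if $k=|\cB_j|$.

\emph{Part 1.} The additive group generated by the gaps is the same for all $j$. If it is $\varrho\mathbb Z$, every step lowers the maximum by at least $\varrho$. For $K=2$ the single gap never changes. If the group is not cyclic, then $|\cB_j|\ge3$ for all $j$. Since $|\cB_j|$ is nonincreasing, no points merge after some step $j_0$. By \eqref{mono}, $\beta^{(j)}>\Pi_3(\cB_j)\ge\Pi_3(\cB_{j_0})$ for all $j\ge j_0$.

\emph{Part 2.} As long as $\cB_j$ has three points, with gaps $a_j<a_j'$, equality in \eqref{mono} gives
\[
\beta^{(j)}=\beta_*+a_j+a_j' .
\]
The pair of gaps follows the subtractive Euclidean algorithm. If their ratio is irrational, no points merge and both gaps tend to zero, so $\beta^{(j)}$ decreases strictly to $\beta_*$. If it is rational, the algorithm reaches the pair $\{0,\varrho\}$ after $q$ subtractions, and hence the pair $\{\varrho,2\varrho\}$ after $q-2$. Thus $\beta^{(q-2)}=\beta_*+3\varrho$, and each later step subtracts $\varrho$.

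\emph{Part 3.} With linearly independent gaps no points merge, so \eqref{mono} gives $\beta^{(j)}>\Pi_k(\cB_0)$ for all $j$ and $k$. For the last claim, let the indices be the order statistics of $K$ independent uniform variables on $(3/2,2)$. Their $K+1$ spacings, counted downwards from 2, have the law of $(e_i/(2\sum_le_l))_{i\le K+1}$, where the $e_i$ are independent standard exponential variables. Almost surely, $N<\infty$ implies $\beta_2+\beta_3-\beta_1<3/2$, and for $K=3$ the two are equivalent by Part 2. This inequality reads $e_1+2e_2+e_3>\sum_le_l$, that is, $e_2>e_4+\dots+e_{K+1}$. Its probability is $(\E[e^{-e_1}])^{K-2}=2^{2-K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We show by induction on $l\le j\wedge N$ that, for every fixed $y>0$,
\begin{equation}\label{expl}
\sh_l(y)=\sigma_\tau^2+r_n\mathcal E_n+f_l(x_n/y)+s_n\big(y^2\mathcal V_{l,n}+o_p(1)\big),\qquad \mathcal V_{l,n}=O_p(1).
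\end{equation}
For $l=0$ this is Lemma \ref{lem:exp}. Suppose it holds for some $l<j\wedge N$. Put $\lambda=2-\beta^{(l)}<1/2$, $(R,\zeta)=(R_{l+1},\zeta_{l+1})$ and $Q=\zeta^{-\lambda}$. The term $\sigma_\tau^2+r_n\mathcal E_n$ is common to all arguments of $R$ and passes through unchanged. By \eqref{law} and \eqref{scales}, almost surely,
\[
\frac{\big(f_l(\zeta^{-i}x_n/y)\big)_i}{f_l(x_n/y)}\to v_Q,\qquad\frac{s_n}{f_l(x_n/y)}\to0 .
\]
The gradient of $R$ is homogeneous of degree zero and continuous at $v_Q$. The mean value theorem therefore gives \eqref{expl} for $l+1$, with
\begin{equation}\label{Vrec}
\mathcal V_{l+1,n}=\Big(\sum_i\partial_iR(v_Q)\,\zeta^{2i}\Big)\mathcal V_{l,n}+\xi .
\end{equation}

If $j<N$, then $2-\beta^{(j)}<1/2$, so both $r_n$ and $s_n$ are $o(x_n^{2-\beta^{(j)}})$. Thus \eqref{expl} and \eqref{law} give \eqref{slow}.

If $j\ge N$, then $f_N(x_n/y)=O_p(x_n^{1/2})=o_p(s_n)$ by \eqref{law} and \eqref{scales}. Hence
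\begin{equation}\label{done}
\sh_l(y)=\sigma_\tau^2+r_n\mathcal E_n+s_n\big(y^2\mathcal V_{l,n}+o_p(1)\big)
\end{equation}
for $l=N$. Since $s_n=o(r_n)$, Lemma \ref{lem:exp} gives \eqref{clt} for $j=N$.

Finally, let all steps use Aitken's rule and let $\xi>0$. By \eqref{grad}, the factor in \eqref{Vrec} is $(\zeta^2-Q)^2/(1-Q)^2>0$. So $\mathcal V_{N,n}$ has a limit law without atoms, and $1/\mathcal V_{N,n}=O_p(1)$. Suppose that \eqref{done} holds for some $l\ge N$, with $\mathcal V_{l,n}$ and $1/\mathcal V_{l,n}$ both $O_p(1)$. After removal of the common term, the arguments of the next step are
\[
s_ny^2\mathcal V_{l,n}\big((1,\zeta^2,\zeta^4)+o_p(1)\big),\qquad \zeta=\zeta_{l+1}.
\]
Aitken's rule is continuous at $(1,\zeta^2,\zeta^4)$ and vanishes there. Thus \eqref{done} holds for $l+1$ with $\mathcal V_{l+1,n}=\xi$. By induction it holds for every $l\ge N$, and \eqref{clt} follows.
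\end{proof}

\end{document}
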